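# A Capacity Analysis of Codon Nodes with Optimally Trained Tables

Claude

*Autonomous unpublished manuscript*

**Abstract**

A codon node adds the outputs of $c$ lookup tables, each reading $r$ input bits, and thresholds the sum. Hammerstrom estimated how many random vectors such a node can classify from noisy copies, for one way of filling the tables. This report bounds what any tables can do. Let bits flip independently with probability $\epsilon$, and put $\rho=1-2\epsilon$.

For fixed $r$ and any overlap in which each input feeds a vanishing fraction of the distinct codons, the capacity at output error $\eta$ is asymptotically $\sum_T\rho^{2|T|}/\Phi^{-1}(\eta)^2$, up to a factor that tends to 1 exponentially in $r$. Here $T$ ranges over the nonempty input sets seen by some codon, and $\Phi$ is the normal distribution function. A Hebbian rule attains this value. For disjoint codons of any size, the number of codons required is determined up to a factor depending only on $\epsilon$ and $\eta$. This gives the exact capacity exponent of large disjoint codons, and their best capacity for a given area when full tables are charged.

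## 1. INTRODUCTION

Connections are expensive in silicon, so it is attractive to make each node compute more with the inputs it has. Hammerstrom [Ham88] studied nodes built from small lookup tables, or *codons*, as decoders for a noisy channel. He filled the tables by a nearest-neighbor rule and estimated the capacity by treating the codon errors as independent. He then weighed this capacity against a wiring area cubic in the fan-in.

That analysis leaves open how much better tables could do. They may hold arbitrary real numbers and be trained jointly, with knowledge of all the learned vectors and of the noise. Shannon's converse does not settle the question, since an unrestricted decoder of $n$ bits handles exponentially many vectors. A useful converse has to exploit the summation.

Two converses are proved here, each with a matching construction. Both concern one node and uniformly random learned vectors.

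- **Fixed codon size, with overlap** (Theorem 2). Suppose each input feeds a vanishing fraction of the codons. Then each monomial of degree $k$ available to the node contributes between $\rho^{2k}$ and $\rho^{2k}/(1-\rho^{2k})$ units of capacity.
- **Any codon size, without overlap** (Theorem 7). The node needs on the order of $1/h$ codons, where $h$ is the mean of a truncated likelihood ratio.

### 1.1. Earlier Work

Sums of tables go back to the $n$-tuple classifier [BlB59]. Without noise, the capacity of threshold units is governed by the number of parameters [Cov65]. There are refined counts for linear and polynomial threshold functions [BaV19, Ant26, Xie26], and the VC dimension of $n$-tuple classifiers is known [CPF19]. Counting is the only earlier converse I know that applies to arbitrary tables. For disjoint codons it bounds the capacity by $O(c2^r)$, whatever the noise. Theorem 7 lowers this to $O(c(1+\rho^2)^r)$, and exponentially further when the codons are few.

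Higher-order memories have mostly been analyzed for specific Hebbian rules [BaV87, KrH16, DHL17]. For $r=1$, Wong and Sherrington [WoS90] found by the replica method that the Hebb rule becomes optimal at high noise. Theorem 2 proves a statement of this kind at every noise level, with large order taking the place of large noise.

The exponent of $h$ is the known resolvability exponent of random codes [BTM17]. That theory describes the statistics of one codon. Different codons are dependent, because they see the same learned vector. The new point is that a thresholded sum gains at most a constant factor in the number of codons from this dependence. Borrowed tools are credited where they are used.

## 2. NODE MODEL

**Definition 1:** The *learned vectors* $x_1,\dots,x_M\in\{\pm1\}^n$ and their *labels* $s_1,\dots,s_M\in\{\pm1\}$ are independent and uniform. A *noisy copy* $y$ of $x$ has each bit flipped independently with probability $\epsilon\in(0,\frac12)$. Put $\rho=1-2\epsilon$. □

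I write $P_x,E_x$ for probability and expectation over the noisy copy, and $\operatorname{av}_m$ for $\frac1M\sum_m$. For a function on the cube, $P$, $E$ and the $L^2$ norm $\|\cdot\|$ refer to the uniform measure.

**Definition 2:** A *wiring* consists of distinct $r$-element *fields* $S_1,\dots,S_c$ that cover the $n$ inputs. It is fixed before the vectors are drawn. A *node* outputs $+1$ if
$$f(y)=\sum_{j=1}^c e_j(y_{S_j})>0$$
and $-1$ otherwise, where the *tables* $e_j$ are arbitrary real functions. □

A threshold can be absorbed into a table, and codons with equal fields can be merged. After subtracting a small constant, we may assume that $f$ vanishes nowhere.

**Definition 3:** The *output error* of $f$ is $\mathrm{Err}(f)=\operatorname{av}_mP_{x_m}(s_mf(y)<0)$. The *optimal error* is $P^*=E\min_f\mathrm{Err}(f)$. For $0<\eta<\frac12$, the *capacity* $M_\eta$ is the largest $M$ with $P^*\le\eta$. □

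The information gain criterion of [Ham88] corresponds to $\eta=\epsilon$.

Two standard facts are used [LeT91]. The first is *symmetrization*:
$$E\sup_u\operatorname{av}_m\big(u(x_m)-Eu\big)\le2E\sup_u\operatorname{av}_ms_mu(x_m),$$
and likewise with absolute values on both sides. The second follows from the bounded differences inequality. If each of $Y_1,\dots,Y_K$ changes by at most $2/M$ when one pair $(x_m,s_m)$ is changed, then
$$E\max_k(Y_k-EY_k)\le\sqrt{2\ln K/M}.\tag{1}$$

We also need a variant of the contraction principle [LeT91, Mau16]. Its additive term is what produces a sharp constant later.

**Lemma 1:** Let $B,u_m,v_{mk}$ be finitely many bounded functions on a set $\Theta$. Suppose that for all $m,\theta,\theta'$,
$$u_m(\theta)-u_m(\theta')\le2\alpha+\max_k|v_{mk}(\theta)-v_{mk}(\theta')|.$$
Then, with independent uniform signs,
$$E\sup_\Theta\Big[B+\sum_ms_mu_m\Big]\le M\alpha+E\sup_\Theta\Big[B+\sum_{m,k}s_{mk}v_{mk}\Big].$$

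**Proof:** Replace one $m$ at a time, absorbing the other terms into $B$. Since $\max_k|t_k|\le E|\sum_ks_kt_k|$,
$$\begin{aligned}E\sup(B+su)&=\tfrac12\sup_{\theta,\theta'}\big[B(\theta)+B(\theta')+u(\theta)-u(\theta')\big]\\&\le\alpha+\tfrac12E\sup_{\theta,\theta'}\Big[B(\theta)+B(\theta')+\Big|\sum_ks_k\big(v_k(\theta)-v_k(\theta')\big)\Big|\Big].\end{aligned}$$
By symmetry in $\theta,\theta'$ the absolute value can be dropped. The right side then equals $\alpha+E\sup(B+\sum_ks_kv_k)$. □

## 3. SMALL CODONS WITH OVERLAP

**Definition 4:** Let $\Delta$ be the family of all subsets of the fields, and $N=|\Delta|$. Let $b$ be the largest number of fields containing one input. Put
$$d=\sum_{\emptyset\ne T\in\Delta}\rho^{2|T|},\qquad d^+=\sum_{\emptyset\ne T\in\Delta}\frac{\rho^{2|T|}}{1-\rho^{2|T|}}.\qquad□$$

Note that $c\le N\le2^rc$ and $n\le N$. The possible sums $f$ form the space $\mathcal V$ of polynomials $\sum_{T\in\Delta}f_Ty^T$, where $y^T=\prod_{l\in T}y_l$. They satisfy Bonami's inequality $Ef^4\le9^r\|f\|^4$ [ODo14].

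**Theorem 2:** Fix $r$ and $\epsilon$. Along any sequence of wirings with $b/c\to0$, and with $M/c$ bounded away from zero,
$$\Phi\big(-\sqrt{d^+/M}\big)-o(1)\;\le\;P^*\;\le\;\Phi\big(-\sqrt{d/M}\big)+o(1).\tag{2}$$

**Corollary 3:** Fix also $\eta$, and let $z=\Phi^{-1}(1-\eta)$. If $b/c\to0$, then
$$(1-o(1))\frac d{z^2}\le M_\eta\le(1+o(1))\frac{d^+}{z^2}.$$
For every wiring,
$$\frac{d^+}d\le1+\frac1{1-\rho^2}\Big(\frac{1+\rho^4}{1+\rho^2}\Big)^r.$$

**Proof:** The first claim follows from (2), since $d\ge\rho^{2r}c$.

For the second, let $N_k$ count the $k$-sets in $\Delta$, and put $F(t)=\sum_kN_kt^k$. Every $k$-set lies in a field, so $(k+1)N_{k+1}\ge(r-k)N_k$. Hence $(1+t)F'\ge rF$ for $t\ge0$, and $F(t)/(1+t)^r$ is nondecreasing. Therefore
$$(1-\rho^2)\frac{d^+-d}d\le\frac{F(\rho^4)-1}{F(\rho^2)-1}\le\frac{F(\rho^4)}{F(\rho^2)}\le\Big(\frac{1+\rho^4}{1+\rho^2}\Big)^r.\qquad□$$

The rest of this section proves Theorem 2. For the converse, the nodes are sorted into $e^{o(M)}$ types. Nodes of one type differ essentially only in the mean of a Gaussian term, and Lemma 1 bounds what can be gained by choosing that mean.

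### 3.1. Hebbian Tables

Let $K(x,y)=\sum_{\emptyset\ne T\in\Delta}\rho^{|T|}x^Ty^T$ and $f(y)=\sum_ms_mK(x_m,y)$. Let $y$ be a noisy copy of $x_1$.

The signal $K(x_1,y)$ has mean $d$. Its variance is at most the number of intersecting ordered pairs in $\Delta$, which is at most $r2^rbN=o(d^2)$. The other $M-1$ terms of $s_1f(y)$ are independent, identically distributed and symmetric. They have variance $d$ and fourth moment at most $9^rd^2$. Lyapunov's central limit theorem gives the right side of (2).

### 3.2. Perturbations That Act as Gaussian Noise

Polynomials whose coefficient matrices have small operator norm are known to be nearly Gaussian. Decompositions based on this appear in [DeS14, HMP24], and the calculation below follows the Stein method of [NPR10]. Here we need a version that holds around the learned vectors, for all polynomials at once.

For $g\in\mathcal V$, let $[g]$ be the symmetric matrix indexed by nonempty members of $\Delta$, with $[g]_{A,I}=g_{A\cup I}$ if $A\cap I=\emptyset$ and $0$ otherwise. Coefficients outside $\Delta$ are zero. Let $g^{(k)}$ be the coefficient vector of the degree $k$ part of $g$. Put
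$$\|g\|_*=\|[g]\|_{\rm op}+\max_l|g_{\{l\}}|,\qquad\langle p,g\rangle_\rho=\sum_T(1-\rho^{2|T|})p_Tg_T,$$
and $\|g\|_\rho^2=\langle g,g\rangle_\rho$. Row $\{l\}$ of $[g]$ shows that the partial derivatives satisfy $\|\partial_lg\|\le\|g\|_*$.

**Definition 5:** A pair $p,g\in\mathcal V$ with norms at most 2 is *$\gamma$-admissible* if

- $\|g\|_*\le\gamma$,
- $\|[p]g^{(k)}\|\le\gamma$ for $1\le k\le r$, and
- $v:=\|g\|_\rho^2+2\langle p,g\rangle_\rho\ge0$. □

Let $B=\sup\{\operatorname{av}_mE_{x_m}|p|:p\in\mathcal V,\ \|p\|\le1\}$. Noisy copies $y_m$ of the $x_m$ are independent and uniform. Jensen's inequality, symmetrization and Lemma 1 therefore give
$$EB\le1+2E\sup_{\|p\|\le1}\operatorname{av}_ms_mp(y_m)\le1+2\sqrt{N/M}=O(1).\tag{3}$$

**Lemma 4:** Let $\gamma\to0$, let $\psi$ be a fixed bounded Lipschitz function, and let $Z$ be an independent standard normal variable. Put
$$D_{p,g}(x)=\big|E_x\psi(p+g)-E_xE_Z\,\psi(p+E_xg+\sqrt v\,Z)\big|.$$
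Then $E\sup\operatorname{av}_mD_{p,g}(x_m)\to0$, where the supremum is over $\gamma$-admissible pairs.

**Proof:** *Step 1: a covariance identity.* Fix an admissible pair. Let $x$ be uniform, $y$ a noisy copy, and $w=ty+(1-t)\rho x$. For any function $\Psi$ on the cube, viewed as a multilinear polynomial,
$$\mathrm{Cov}_x(g,\Psi)=(1-\rho^2)\int_0^1\sum_lE_x\big[\partial_lg(w)\,\partial_l\Psi(y)\big]dt.\tag{4}$$
Both sides are bilinear, and they agree on the orthogonal basis $(y-\rho x)^T$.

Take $\Psi=e^{iu}$ with $u=p+\lambda g$ and $0\le\lambda\le1$. Then $|\partial_l\Psi-i\Psi\,\partial_lu|\le(\partial_lu)^2$. Over the joint law of $(x,y)$, the $w_l$ are independent, centered and bounded by 1, so $E(\partial_lg(w))^2\le\gamma^2$. By the Cauchy–Schwarz and Bonami inequalities, replacing $\partial_l\Psi$ by $i\Psi\,\partial_lu$ in (4) costs at most $\gamma3^r\sum_l\|\partial_lu\|^2=O(\gamma)$ in $L^1(x)$. It remains to control
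$$\Gamma=\sum_l\partial_lg(w)\,\partial_lu(y).$$

*Step 2: $\Gamma$ is nearly constant.* Write $w_ly_l=\theta+\zeta_l$, where $\theta=t+(1-t)\rho^2$ and $\zeta_l$ is centered. For sets $A',A''$ put
$$Q_k(A',A'')=\sum_{|I|=k,\ I\cap(A'\cup A'')=\emptyset}g_{A'\cup I}\,u_{A''\cup I}.$$
Expanding over the variables common to two monomials gives
$$\Gamma=\sum_{A_1,A_2,A_3\text{ disjoint}}w^{A_1}y^{A_2}\zeta^{A_3}\sum_{k\ge1}k\theta^{k-1}Q_k(A_1\cup A_3,A_2\cup A_3).$$
Terms with different unions $A_1\cup A_2\cup A_3$ are orthogonal, and each union occurs at most $3^{2r}$ times. Hence
$$\mathrm{Var}\,\Gamma\le C_r\sum_k\sum_{(A',A'')\ne(\emptyset,\emptyset)}Q_k(A',A'')^2.$$

For fixed $k$ and $A''$, the entries with $A'\neq\emptyset$ are obtained by applying $[g]$ to a vector of coefficients of $u$. In total they contribute at most $\gamma^22^r\|u\|^2$ to the double sum. The entries with $A'=\emptyset$ form the vector $[p]g^{(k)}+\lambda[g]g^{(k)}$, of norm at most $3\gamma$. So $\mathrm{Var}\,\Gamma=O(\gamma^2)$. The constant term gives $(1-\rho^2)\int_0^1E\Gamma\,dt=\langle g,u\rangle_\rho$.

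*Step 3: a uniform $x$.* Let $\phi_x(\lambda)=E_xe^{i(p+\lambda(g-E_xg))}$. By Steps 1 and 2,
$$\phi_x'(\lambda)=-\langle g,p+\lambda g\rangle_\rho\,\phi_x(\lambda)$$
up to $O(\gamma)$ in $L^1(x)$. Integrating gives $\phi_x(1)=e^{-v/2}\phi_x(0)$, with an error of the same order.

The same calculation applies to $(\omega p,\omega g)$ for each fixed real $\omega$. So the two conditional laws in $D_{p,g}$ have characteristic functions whose difference at $\omega$ tends to zero in $L^1(x)$. Both laws have bounded second moments on average over $x$. Approximate $\psi$ on a long interval by a trigonometric polynomial bounded by $\sup|\psi|+1$. It follows that $ED_{p,g}\le\nu$ for all admissible pairs, for some positive $\nu\to0$.

*Step 4: the learned vectors.* Scale $\psi$ so that $D_{p,g}\le1$, and fix $\beta\in(0,1)$. The admissible pairs have a $\beta$-net consisting of at most $(C/\beta)^{2N}=e^{O(M)}$ admissible pairs. Moving to the nearest net point changes $\operatorname{av}_mD_{p,g}(x_m)$ by $O(B\beta+\sqrt\beta)$.

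At a net point, $E\nu^{-D}\le2$, so
$$P\big(\operatorname{av}_mD(x_m)\ge\beta\big)\le(2\nu^\beta)^M.$$
Since $\nu\to0$, the union of these events over the net has probability tending to zero. Now use (3) and let $\beta\to0$. □

### 3.3. Sorting the Nodes into Few Types

The dual Sudakov inequality [LeT91, Section 3.3] says the following. If a seminorm has mean $w$ on a standard Gaussian vector, then $\exp(Cw^2/\beta^2)$ of its balls of radius $\beta$ cover the Euclidean unit ball.

**Lemma 5:** Let $\mathcal U\subset\mathcal V$ be spanned by a set of nonconstant monomials. Its unit ball is a union of $e^{o(N)}$ cells $\mathcal K$ with centers $f_{\mathcal K}\in\mathcal K$, having the following property. For $f\in\mathcal K$ and $g=f-f_{\mathcal K}$, the pair $(f_{\mathcal K},g)$ is $\gamma$-admissible and $\langle f_{\mathcal K},g\rangle_\rho\ge0$. Here $\gamma\to0$, and the bounds are uniform in $\mathcal U$.

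**Proof:** Let $G$ be a standard Gaussian element of $\mathcal U$. The matrix $[G]$ has at most $2^rN$ nonzero entries, and at most $2^rb$ in each row. For $A\ne A'$, the terms $G_{A\cup I}G_{A'\cup I}$ of $([G]^2)_{A,A'}$ are centered and uncorrelated. Summing the second moments of the entries of $[G]^2$ gives $E\operatorname{tr}[G]^4\le4^{r+1}bN$. Also $E\max_l|G_{\{l\}}|\le(3N)^{1/4}$. Thus $E\|G\|_*=O((bN)^{1/4})$.

Take $\beta=(b/N)^{1/8}$. Then $e^{o(N)}$ balls of $\|\cdot\|_*$-radius $\beta$ cover the unit ball. In each that meets the unit ball, choose a point $f_1$ of norm at most 1. The linear map $g\mapsto([f_1]g^{(k)})_{k\le r}$ has Hilbert–Schmidt norm at most $2^{r/2}$. So a further $\exp(C2^r/\beta^2)=e^{o(N)}$ balls of radius $\beta$, in the seminorm defined by this map, cover the unit ball.

The cells are the nonempty intersections of the unit ball with a first ball and one of its second balls. They are compact and convex. Let $f_{\mathcal K}$ minimize $\|\cdot\|_\rho$ on $\mathcal K$, so that $\langle f_{\mathcal K},g\rangle_\rho\ge0$. Finally, $\|g\|_*\le2\beta$ and
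$$\|[f_{\mathcal K}]g^{(k)}\|\le\|[f_1]g^{(k)}\|+2\|f_{\mathcal K}-f_1\|_*\le6\beta.\qquad□$$

Call $p$ *$\tau$-regular* if $\|\partial_lp\|^2\le\tau\|p\|^2$ for all $l$. The invariance principle [MOO10] and the Carbery–Wright inequality [CaW01] have the following standard consequence. For every $r$ and $\delta>0$ there are $\alpha_0,\tau>0$ such that
$$P(|p|\le3\alpha_0)\le\delta\quad\text{for all $\tau$-regular $p$ of degree at most $r$ and norm 1}.\tag{5}$$
The next lemma is a qualitative form of the regularity lemma of [DST14].

**Lemma 6:** For all $r,\tau,\delta$ there is a $k_0$ with the following property. Every $f$ of degree at most $r$ has a decision tree of depth at most $k_0$ in which a uniform input reaches, with probability at least $1-\delta$, a leaf where the restriction of $f$ is $\tau$-regular.

**Proof:** While the current restriction $p$ is irregular, query a variable that violates regularity. The expectation of $\sum_T2^{|T|}p_T^2$ falls by at least $\tau\|p\|^2$, and hence by a factor $1-\tau2^{-r}$.

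So for some $t=t(r,\tau)$, the inputs that have not stopped after $t$ queries carry at most half of $Ef^2$. By the Cauchy–Schwarz and Bonami inequalities, those that have stopped have probability at least $9^{-r}/4$. Repeat on the remaining leaves a bounded number of times. □

### 3.4. The Converse

Fix $\delta\in(0,1)$. Choose $\alpha_0,\tau$ from (5), and then $k_0$ from Lemma 6. Put $\alpha_1=2^{-k_0}\delta\alpha_0$ and $\alpha_2=\delta\alpha_1$. In this subsection, $o(1)$ includes random errors that are bounded, uniformly in $f$, by a variable whose mean tends to zero.

*Types.* Given $f$, take its tree and let $J$ be the set of queried variables. Let $\Delta_J$ consist of the empty set and all subsets of fields that meet $J$. This family is closed under taking subsets, and $|\Delta_J|=O(b)=o(N)$.

Let $f^\circ$ be the part of $f$ supported outside $\Delta_J$, and scale $f$ so that $\|f^\circ\|$ is 0 or 1. Restricting to a leaf $\ell$ changes only coefficients in $\Delta_J$. The restriction, normalized to have norm 1, is therefore
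$$p_\ell=a_\ell f^\circ+q_\ell,$$
where $0\le a_\ell\le1$, $\|q_\ell\|\le1$, and $q_\ell$ is supported on $\Delta_J$.

Apply Lemma 5 to the monomials outside $\Delta_J$, and write $f^\circ=f_{\mathcal K}+g$. The number $v=\|f^\circ\|_\rho^2-\|f_{\mathcal K}\|_\rho^2$ satisfies $\|g\|_\rho^2\le v\le1$.

Let $\beta\to0$ slowly. Round $\sqrt v$ up to a positive multiple $\sigma$ of $\beta$. Round $a_\ell$ and $q_\ell$ to points $a'_\ell$ and $q'_\ell$ of $\beta$-nets, keeping the constraints above and keeping $q_\ell'$ free of the variables on the path to $\ell$. The *type* of $f$ consists of the tree, $\mathcal K$, $\sigma$, and all the $a'_\ell,q'_\ell$. There are $e^{o(N)}=e^{o(M)}$ types.

The polynomial $h_\ell=a'_\ell f_{\mathcal K}+q'_\ell$ depends only on the type, and $\|p_\ell-h_\ell-a'_\ell g\|\le2\beta$. Because $\Delta_J$ is closed under subsets, $[q'_\ell]g^{(k)}=0$. Also $\langle q'_\ell,g\rangle_\rho=0$. So $(h_\ell,a'_\ell g)$ is admissible, with variance parameter $a_\ell'^2v$. By (3) and Lemma 4, each fixed bounded Lipschitz $\psi$ satisfies
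$$\operatorname{av}_m\Big|E_{x_m}\psi(p_\ell)-E_{x_m}E_Z\,\psi\big(h_\ell+a'_\ell\sigma(t_m+Z)\big)\Big|=o(1),\qquad t_m=E_{x_m}g/\sigma.\tag{6}$$

*Few inputs fall near the threshold.* Let $\hat P=\operatorname{av}_mP_{x_m}$, and identify a leaf with the event of reaching it. I claim that
$$\sum_\ell\hat P\big(\ell,\ |p_\ell|\le\alpha_2\big)\le C(1+B)\delta+o(1),\tag{7}$$
where $C$ depends only on $\rho$. By (1), $\hat P\le P+o(1)$ uniformly on any fixed family of $e^{o(M)}$ events. In particular, the irregular leaves contribute at most $\delta+o(1)$.

For leaves with $a'_\ell\sigma\ge\alpha_1$, apply (6) to a function with values in $[0,1]$ that equals 1 on $[-\alpha_2,\alpha_2]$ and vanishes outside $[-2\alpha_2,2\alpha_2]$. The Gaussian expectation is at most $2\alpha_2/\alpha_1=2\delta$. Under $P_x$, the event $\ell$ is independent of $p_\ell$. So these leaves together contribute at most $2\delta+o(1)$.

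For the remaining regular leaves, $\|p_\ell-h_\ell\|\le\alpha_1/\sqrt{1-\rho^2}+o(1)$. Apply Markov's inequality under $\hat P$, pass to $P$, and apply it again together with (5):
$$\begin{aligned}\hat P(\ell,|p_\ell|\le\alpha_2)&\le\hat P(\ell,|h_\ell|\le2\alpha_0)+B\|p_\ell-h_\ell\|/\alpha_0\\&\le\delta P(\ell)+(1+B)\|p_\ell-h_\ell\|/\alpha_0+o(1).\end{aligned}$$
The passage to $P$ is allowed because the event involving $h_\ell$ depends only on the type and the leaf. Summing over at most $2^{k_0}$ leaves proves (7).

*The best node of a type.* Let $\psi(t)$ be $t/\alpha_2$ clipped to $[-1,1]$. Define
$$H_x(t)=\sum_\ell P_x(\ell)\,E_xE_Z\,\psi\big(h_\ell+a'_\ell\sigma(t+Z)\big),$$
which depends on $f$ only through its type. By (6) and (7),
$$1-2\,\mathrm{Err}(f)\le\operatorname{av}_ms_mH_{x_m}(t_m)+C(1+B)\delta+o(1).\tag{8}$$

The function $2\Phi(u)-1$ is concave for $u\ge0$. Let $\alpha+\lambda u$ be its tangent at $u_0=\sqrt{d^+/M}$. Now $H_x(t)$ is the mean of a $[-1,1]$-valued function of $t+Z$. The total variation distance between $t+Z$ and $t'+Z$ is $2\Phi(|t-t'|/2)-1$. Hence
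$$H_x(t)-H_x(t')\le2\alpha+\lambda|t-t'|.$$
We have $\|g/\sigma\|_\rho\le1$ and $E_xg=\sum_{T\neq\emptyset}\rho^{|T|}g_Tx^T$. Lemma 1 and the Cauchy–Schwarz inequality give, within one type,
$$\begin{aligned}E\sup\operatorname{av}_ms_mH_{x_m}(t_m)&\le\alpha+\lambda E\Big(\sum_{\emptyset\neq T\in\Delta}\frac{\rho^{2|T|}}{1-\rho^{2|T|}}\big(\operatorname{av}_ms_mx_m^T\big)^2\Big)^{1/2}\\&\le\alpha+\lambda u_0=2\Phi(u_0)-1.\end{aligned}$$
By (1), maximizing over types adds $o(1)$. Insert this in (8), use (3), and let $\delta\to0$. This proves Theorem 2. □

## 4. DISJOINT CODONS OF ANY SIZE

Now let the fields be disjoint, so that $n=rc$. Theorem 2 suggests a capacity of order $c(1+\rho^2)^r$. This is too optimistic when the codons are large and few, because $(1+\rho^2)^r$ is a mean dominated by rare, nearly clean blocks.

**Definition 6:** For $x,y\in\{\pm1\}^r$ at Hamming distance $k$, let $L(x,y)=2^r\epsilon^k(1-\epsilon)^{r-k}$. The *yield* of a codon is
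$$h=E_x\min\big(1,L(x,y)/M\big).$$
It does not depend on $x$. □

**Theorem 7:** For every $\delta>0$ there is a $\kappa>0$, depending on $\delta$ alone, such that for all $c,r,\epsilon$ and $M\ge2$, disjoint codons satisfy
$$P^*\le\frac{18}{\rho^4\,ch},\qquad\text{and}\qquad P^*\ge\tfrac12-\delta\ \text{ whenever }ch\le\kappa.$$
Thus the least number of disjoint codons achieving error $\eta$ is $\Theta(1/h)$, with constants depending only on $\epsilon$ and $\eta$.

Below, $x_{mj}$ and $y_j$ denote the $j$th blocks of $x_m$ and $y$.

### 4.1. Clipped Likelihood Tables

Let $u=\min(1,L/M)$, and let $\bar u\le1/M$ be its mean for uniform $y$. Use the tables
$$e_j(y_j)=\sum_ms_m\big(u(x_{mj},y_j)-\bar u\big).$$
For a noisy copy $y$ of $x_1$, the mean of $s_1f(y)$ is $c(h-\bar u)$. The terms with $m=1$ contribute at most $ch$ to the variance. The others contribute at most $cM\,Eu^2\le c\,E[Lu]=ch$, where $E$ is over uniform $y$.

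Since $L\min(L,2)\ge2L-1+(1-L)_+^2$, we have
$$Mh\ge1+E(1-L)_+^2\ge1+\rho^2/2.$$
The last step is Jensen's inequality, conditioned on one bit. So $h-\bar u\ge\rho^2h/3$, and Chebyshev's inequality gives the first bound of Theorem 7.

### 4.2. Reduction to Product Tests

Bounding a halfspace by simpler functions is a standard device in pseudorandomness [GOW10]. Gopalan, Kane and Meka [GKM15] reduced sums of tables to products of tables, with a loss that grows with the dimensions. Here the loss must be independent of $c$ and $r$.

**Definition 7:** A *product test of variation $V$* is a function $\prod_j\phi_j(y_j)$, where the $\phi_j$ are complex, $|\phi_j|=1$, and $\sum_j\|1-\phi_j\|^2\le V$. □

**Lemma 8:** For every $\delta\in(0,1)$ there are $V$ and $C$ with the following property. For every sum $f$ of tables on disjoint fields there is a real function $G\le\mathbf 1[f>0]$ with
$$EG\ge P(f>0)-7\delta,$$
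and $G$ is an integral of product tests of variation $V$ against a complex measure of total variation at most $C$.

**Proof:** *Scale.* Write $f=\theta+\sum_j\xi_j$, where the $\xi_j$ are independent with median zero. Esseen's inequality [Ess68], combined with the weak symmetrization inequality, gives
$$P(0<f\le2)\le C_0\Big(\sum_jE\min(1,\xi_j^2)\Big)^{-1/2}$$
for an absolute constant $C_0\ge1$. Put $K=(C_0/\delta)^2$. Multiply $f$ by a positive constant so that the sum equals $K$. If it never reaches $K$, scale instead until $f$ has no value in $(0,2]$. In both cases,
$$\sum_jE\min(1,\xi_j^2)\le K,\qquad P(0<f\le2)\le\delta.\tag{9}$$
Call $\xi_j$ *large* if $|\xi_j|>1$, and *small* otherwise. Let $k=\lceil K/\delta\rceil$. With probability at least $1-\delta$, at most $k$ terms are large. Round the large terms down to multiples of $1/k$, obtaining terms $\xi_j'$ and a sum $f'$. Then $P(f'>1)\ge P(f>0)-2\delta$.

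*Few large values.* The measure $\Lambda(A)=\sum_jP(\xi_j\text{ large},\ \xi_j'\in A)$ has mass at most $K$. Put $\beta=\delta/(10k)$. Starting from the least point of its support, choose support points $v_1<\dots<v_q$ greedily, so that $\Lambda((v_a,v_{a+1}))\le\beta$ and $q\le1+K/\beta$. Here $v_{q+1}=\infty$. Round the large terms down again to these points, obtaining a sum $f''\le f$.

To estimate the loss, let $f_t$ apply the second rounding to each term independently with probability $t$. Let $f_{t,j}$ be $f_t$ without its $j$th term. Write $I_a=[v_a,v_{a+1})$, and let $\pi_{ja}$ be the probability that $\xi_j$ is large and $\xi_j'\in(v_a,v_{a+1})$. Then
$$-\frac d{dt}P(f_t>1)\le\sum_{j,a}\pi_{ja}\,P(1-f_{t,j}\in I_a).$$
At most $2K$ terms are large with probability above $\frac12$, and each contributes at most $\beta$. For every other $j$,
$$P(1-f_{t,j}\in I_a)\le2P\big(1-f_t\in I_a+[-1,1]\big).$$
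Moreover $\sum_j\pi_{ja}\le\beta$, and a point lies in at most $2k+2$ of the widened intervals. The total is at most $(2K+4k+4)\beta\le\delta$. Hence $P(f''>1)\ge P(f>0)-3\delta$.

*Fourier inversion.* Let $X_a$ count the large terms rounded to $v_a$. Let $Y$ be the sum of the small terms minus its mean, so that $EY^2\le K$. When the count vector $X$ equals $\nu$, we have $f''=\theta_\nu+Y$ for a constant $\theta_\nu$. With $\operatorname{cl}$ denoting clipping to $[0,1]$, put
$$w_\nu(z)=\operatorname{cl}(\theta_\nu+z)\operatorname{cl}(k+1-|z|),\qquad G_0=\sum_{\nu_1+\dots+\nu_q\le k}\mathbf 1[X=\nu]\,w_\nu(Y).$$
Then $0\le G_0\le\mathbf 1[f>0]$. Also $G_0=1$ when $f''>1$, $\sum_aX_a\le k$ and $|Y|\le k$. Thus $EG_0\ge P(f>0)-5\delta$.

Each $w_\nu$ is 2-Lipschitz and supported in $[-k-1,k+1]$, so $\int(1+t^2)|\hat w_\nu(t)|^2dt=O(k)$. By Cauchy–Schwarz, $\hat w_\nu$ has bounded $L^1$ norm, and truncating the inversion integral to $|t|\le t_0(\delta)$ changes $w_\nu$ uniformly by at most $\delta$. Make this change in $G_0$, subtract $\delta$, and call the result $G$. Only one $\nu$ is active at each point, so $G_0-2\delta\le G\le G_0$.

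Finally, $\mathbf 1[X=\nu]$ is the average of $e^{i\omega\cdot(X-\nu)}$ over $\omega\in[0,2\pi]^q$. Up to a constant phase, $e^{i\omega\cdot X+itY}$ is a product of unit factors $\phi_j(y_j)$ with
$$|1-\phi_j|^2\le\max(4,t_0^2)\min(1,\xi_j^2).$$
By (9) it is a product test of variation $K\max(4,t_0^2)$. The constant 1 is also a product test, and the number of vectors $\nu$ is bounded in terms of $\delta$. □

### 4.3. The Converse

Modify the channel of each codon as follows: when $L>M$, replace the received block by a uniform one. This happens with probability $\pi\le h$. So the output error of every node changes by at most $ch$.

The new channel preserves the uniform measure. Its likelihood ratio $\tilde L=L\,\mathbf 1[L\le M]+\pi$ satisfies
$$\|\tilde L(x,\cdot)\|^2\le M(h-\pi)+2\pi\le Mh.\tag{10}$$
Write $\tilde E_x$ for expectation under the new channel.

**Lemma 9:** For fixed $V$, the quantity
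$$\mathcal R=E\sup\Big|\operatorname{av}_ms_m\tilde E_{x_m}\prod_j\phi_j\Big|,$$
with the supremum over product tests of variation $V$, tends to zero with $ch$, uniformly in all other parameters.

**Proof:** Put $z_{mj}=\tilde E_{x_{mj}}\phi_j$, a point of the unit disc. Given $x_m$ the blocks are independent, so the inner expectation is $\prod_jz_{mj}$.

*Sums.* Let $\lambda$ be a real 1-Lipschitz function on the disc. For any $\mu>0$,
$$E\sup\operatorname{av}_ms_m\sum_j\lambda(z_{mj})\le\mu V+\sum_jE\sup_{\phi_j}\Big[\operatorname{av}_ms_m\lambda(z_{mj})-\mu\|\phi_j-1\|^2\Big].$$
Apply Lemma 1 to the $j$th term, using the real and imaginary parts of $\sqrt2(z_{mj}-1)/M$. The average is replaced by
$$\langle\operatorname{Re}(\phi_j-1),A_1\rangle+\langle\operatorname{Im}(\phi_j-1),A_2\rangle,\qquad A_k=\sqrt2\operatorname{av}_ms_{mk}\tilde L(x_{mj},\cdot).$$
By (10), $E\|A_k\|^2\le2h$. Completing the square bounds the $j$th term by $h/\mu$. Optimizing $\mu$ gives
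$$E\sup\operatorname{av}_ms_m\sum_j\lambda(z_{mj})\le2\sqrt{Vch}.\tag{11}$$
Since $E(1-\operatorname{Re}z_{mj})=\frac12\|1-\phi_j\|^2$, symmetrization also gives
$$E\sup\operatorname{av}_m\sum_j(1-\operatorname{Re}z_{mj})\le V/2+4\sqrt{Vch}.\tag{12}$$

*Products.* Fix $\beta\in(0,1)$ and $k$ disjoint open sectors $\Sigma_1,\dots,\Sigma_k$ of the left half-plane. Define a Lipschitz function $\lambda_a$ on the disc as follows. Its real part is $\ln\max(|z|,\beta)$. Its imaginary part is a Lipschitz extension of the continuous branch of $\arg z$ on $\{\beta\le|z|\le1\}\setminus\Sigma_a$ that vanishes at 1.

Suppose no $z_j$ lies in $\Sigma_a$. Then $\prod_jz_j$ and $\exp\sum_j\lambda_a(z_j)$ are either equal or both of modulus at most $\beta$. The number of occupied sectors is at most $\sum_j(1-\operatorname{Re}z_j)$. Therefore
$$\Big|\prod_jz_j-\frac1k\sum_a\exp\sum_j\lambda_a(z_j)\Big|\le2\beta+\frac2k\sum_j(1-\operatorname{Re}z_j).\tag{13}$$

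The exponential is 1-Lipschitz on the left half-plane. So Lemma 1 and (11) apply to the real and imaginary parts of $\exp\sum_j\lambda_a(z_{mj})-1$, and to their negatives. All four suprema are nonnegative, as $\phi_j\equiv1$ shows, so their sum bounds the supremum of the modulus. The subtracted constant costs $E|\operatorname{av}_ms_m|\le M^{-1/2}\le\sqrt{ch}$.

Combining this with (12) and (13),
$$\mathcal R\le2\beta+V/k+C(\beta,k,V)\sqrt{ch}.$$
Since $\beta$ and $k$ are arbitrary, the lemma follows. □

**Proof of the second bound of Theorem 7:** Let $G_+$ and $G_-$ be given by Lemma 8 for $f$ and $-f$. Then
$$\mathrm{Err}(f)\ge\operatorname{av}_m\Big[\frac{1-s_m}2\tilde E_{x_m}G_++\frac{1+s_m}2\tilde E_{x_m}G_-\Big]-ch.$$
By symmetrization, the product tests $\Pi$ of variation $V$ satisfy
$$E\sup_\Pi\Big|\operatorname{av}_m\frac{1\pm s_m}2\tilde E_{x_m}\Pi-\frac12E\Pi\Big|\le\frac32\mathcal R.$$
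Since $EG_++EG_-\ge1-14\delta$, we obtain $P^*\ge\frac12-7\delta-3C\mathcal R-ch$. Apply Lemma 9 and rename $\delta$. □

### 4.4. The Capacity Exponent

Logarithms from here on are to base 2. Put $E_0(t)=t+\log(\epsilon^{1+t}+(1-\epsilon)^{1+t})$.

**Corollary 10:** Fix $\epsilon$, $\eta$ and $\gamma>0$. For $c=2^{\gamma r+o(r)}$ disjoint codons,
$$\lim_{r\to\infty}\frac{\log M_\eta}r=\min_{0<t\le1}\frac{\gamma+E_0(t)}t.\tag{14}$$

**Proof:** Let $M=2^{Rr+o(r)}$, and let $D$ denote binary relative entropy. Grouping the noise by its fraction $p$ of flipped bits gives $h=2^{-rE(R)+o(r)}$, where
$$E(R)=\min_p\max_{0\le t\le1}\Big[D(p\|\epsilon)+t\big(R-1-p\log\epsilon-(1-p)\log(1-\epsilon)\big)\Big].$$
The bracket is convex in $p$ and linear in $t$. Exchanging the minimum and maximum gives $E(R)=\max_t[tR-E_0(t)]$, as in [BTM17].

So $ch\to\infty$ if $R$ is below the right side of (14), and $ch\to0$ if $R$ is above it. Since $h$ is nonincreasing in $M$, Theorem 7 completes the proof. □

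As $\gamma\to0$, the exponent tends to the Shannon capacity of the binary symmetric channel. The minimum in (14) is at $t=1$ exactly when
$$\gamma\ge\gamma^*=E_0'(1)-E_0(1)=D\Big(\frac{\epsilon^2}{\epsilon^2+(1-\epsilon)^2}\,\Big\|\,\epsilon\Big),$$
and the exponent is then $\gamma+\log(1+\rho^2)$. Below $\gamma^*$ its slope in $\gamma$ exceeds 1. In that range, capacity grows faster than linearly with the number of codons. Bounding the relative entropy by the largest log-likelihood ratio gives $\gamma^*\le\log\frac{1+\rho}{1+\rho^2}<\frac12$.

## 5. COST AND PERFORMANCE

Table I evaluates Corollary 3 for disjoint codons at $\epsilon=\eta=0.1$, with the bounds rounded outward. The estimates from [Ham88] are those for its largest fan-in.

| $r$ | Estimate in [Ham88] | Hebbian tables achieve | No tables exceed |
|---|---|---|---|
| 1 | 0.56 | 0.38 | 1.09 |
| 2 | 0.88 | 1.02 | 2.59 |
| 4 | 2.25 | 3.79 | 7.86 |
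| 16 | – | 1660 | 1860 |
| 32 | – | $4.56\times10^6$ | $4.61\times10^6$ |

*Table I - Capacity per Codon as $c\to\infty$*

The bounds also limit the value of redundancy. A set of inputs is counted once in $d$ and $d^+$, however many codons see it. For codons of size 1 with each input used three times, [Ham88] estimates a capacity near $1.6n$. With shared input errors, no training exceeds $1.09n$ for large $n$.

For area, take the cost model of [Ham88], charging each codon for a full table. Up to constants, a node with disjoint codons then has area $A=n2^r+n^3$.

**Corollary 11:** Fix $\epsilon$ and $\eta$. The largest capacity of a node with disjoint codons and area at most $A$ is
$$A^{\frac13+\frac23\log(1+\rho^2)+o(1)}.$$

**Proof:** Put $a=\log(1+\rho^2)\in(0,1)$. Since $h\le E_xL/M=2^{ar}/M$, Theorem 7 gives $M_\eta=O(c2^{ar})$. Also
$$c2^{ar}=c^{1-a}(c2^r)^a\le A^{(1-a)/3+a}.$$
Conversely, take $c=\lceil2^{r/2}\rceil$, so that $A=2^{3r/2+o(r)}$. Since $\frac12>\gamma^*$, Corollary 10 gives $M_\eta=2^{(1/2+a)r+o(r)}$. □

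At $\epsilon=0.1$ the exponent is about $0.81$, compared with $\frac13$ for disjoint codons of fixed size. The optimum is reached with codons of size about $2\log n$.

## 6. SUMMARY AND CONCLUSIONS

In both regimes studied here, tables filled in one pass over the learned vectors are close to the best possible. For many codons of fixed size with no dominant input, joint training improves capacity by a factor that tends to 1 exponentially in the codon size. For disjoint codons of any size, it saves at most a constant factor in the number of codons.

Three questions remain open. The first is the exact constant between $d$ and $d^+$ for small $r$. The second is the capacity of overlapping codons whose size grows with the fan-in. The third is the behavior of recurrent networks of these nodes, where the errors at later steps are no longer independent.
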